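# The split closure bound of a bounded mixed 0-1 conic program is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of one round of split cuts, the conic counterpart of Gomory mixed-integer cuts. We consider mixed 0-1 programs with rational linear, second-order cone and semidefinite constraints whose continuous relaxation is bounded. Deciding whether the split closure bound exceeds a given rational number is NEXP-complete. Hardness holds for strictly feasible second-order cone programs on which the closure removes either the whole integrality gap or none of it. Thus, with no complexity assumption, no polynomial-time algorithm separates these two cases. For the upper bound we show that whenever the closure bound exceeds the given number, $n+1$ splits of singly exponential encoding length already do so, where $n$ is the number of variables. For fixed $n$ the problem is in NP, and it is NP-complete with 19 variables and a single three-dimensional second-order cone constraint.

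## 1 Introduction

A mixed 0-1 conic program (MCP) has the form

$$\begin{array}{rl}\text{minimize}& c^Tx,\\ \text{subject to}& Ax\succeq_{\mathcal K} b,\\ & x_j\in\{0,1\},\quad j=1,\dots,p.\end{array}\tag{1}$$

Here $x\in\mathbf R^n$, the data are integers, and $\mathcal K$ is a product of linear, second-order and semidefinite cones. The conic constraint includes the bounds $0\le x_j\le1$ for $j\le p$. We write $\mathcal C^\circ$ for the feasible set, $\mathcal C$ for the continuous relaxation, and $\mathrm{val}(X)=\inf\{c^Tx:x\in X\}$. Throughout, $\mathcal C$ is bounded.

Vectors of $\mathbf R^p$ are padded with zeros when they act on $\mathbf R^n$. A *split* $(\pi,\pi_0)\in\mathbf Z^p\times\mathbf Z$ defines the compact convex set

$$\mathcal C(\pi,\pi_0)=\mathbf{conv}\{x\in\mathcal C:\ \pi^Tx\le\pi_0\ \text{ or }\ \pi^Tx\ge\pi_0+1\},$$

which we call its *hull*. An inequality valid for a hull is a *split cut*. The intersection $S(\mathcal C)$ of all the hulls is the *split closure*. We study the following problem.

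> SPLIT BOUND. Given an MCP with bounded relaxation and a rational number $\zeta$, decide whether $\mathrm{val}(S(\mathcal C))>\zeta$.

A split can only remove points of the open strip $\pi_0<\pi^Tx<\pi_0+1$. Its two sides are convex. Hence a point $x\in\mathcal C$ with $f=\pi^Tx-\pi_0\in(0,1)$ lies in the hull exactly when some $d$ satisfies

$$\pi^Td=1,\qquad x-fd\in\mathcal C,\qquad x+(1-f)d\in\mathcal C.\tag{2}$$

**Example 1:** Let $\ell$ be an affine function of the binary variables with integer coefficients, and let $y\ge0$ be continuous. Suppose that $\ell\le1-\psi+\tau y$ on $\mathcal C$, where $0<\psi<1$ and $\tau>0$. Then the mixed-integer rounding inequality [17]

$$\psi\ell\le\tau y\tag{3}$$

is a split cut. It is obvious when $\ell\le0$. When $\ell\ge1$ we have $\tau y\ge\ell-1+\psi\ge\psi\ell$. ■

For linear programs, split cuts give the same closure as Gomory mixed-integer cuts [17]. This closure is a polyhedron [8], and the gap that it removes is a standard measure of the strength of cuts [1]. Separation is NP-hard [5], and so is deciding whether the closure is empty [14]. Bhardwaj and Narayanan [4] recently showed that separation takes polynomial time when the total number of variables is fixed.

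Çezik and Iyengar [7] carried the Chvátal-Gomory and lift-and-project procedures over to conic programs. They indicated that the mixed-integer Gomory techniques extend as well, but pointed out that no systematic way of generating Gomory cuts was available. De Meijer and Sotirov [11] give Chvátal-Gomory separation routines at integer points for certain semidefinite programs. Once a split has been chosen, a cut is found by solving a conic program [7, 15], so the difficulty lies in choosing the split. Dadush, Dey and Vielma proved that finitely many splits define the closure of a strictly convex body [9], and that the Chvátal-Gomory closure of a compact convex set is a polytope [10]. For SPLIT BOUND we know of no published decision procedure, and of no published lower bound beyond NP-hardness.

We show that SPLIT BOUND is complete for nondeterministic exponential time (NEXP), and that it is NP-complete for every fixed $n\ge19$. The hard instances are second-order cone programs with a known optimal solution. On each of them, either two splits close the entire gap, or all the splits together close none of it. The lower bound is unconditional, since NEXP strictly contains both P and NP.

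Section 2 proves that an arithmetic problem with one nonconvex constraint is NEXP-hard. Section 3 converts this problem into the search for a useful split. Section 4 bounds the size of the splits that can be needed and completes the classification. Section 5 comments on the scope of the results.

## 2 Integer points on a parabola

A *sparse number* is a sum of terms $\pm2^e$ whose exponents $e\in\mathbf Z$ are written in binary. It is a *sparse integer* if all the exponents are nonnegative.

> PARABOLA. The input consists of $U=2^e$, with $e\ge0$ in binary, and affine functions $q_1,\dots,q_m$ of $s\in\mathbf R^k$, $k\ge2$, with sparse integer coefficients. The list includes $s_1,\dots,s_k$ and $U-\sum_i s_i$. Decide whether some $t\in\mathbf Z^k$ satisfies $t_2=t_1^2$ and $q_j(t)\ge0$ for all $j$.

The proof of hardness combines two known ideas. Bertoni, Mauri and Sabadini [3] showed that multiplication and division of long integers can simulate polynomial space. Manders and Adleman [16] encoded subsets by the roots of a quadratic congruence. We prove the versions that we need.

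A *program* is a straight-line computation on nonnegative integers. It uses constants $2^e$, with $e\ge0$ in binary, and the operations $+,-,\times$, quotient and remainder. The values in a program of size $\lambda$ have at most $2^{\mathrm{poly}(\lambda)}$ bits.

**Lemma 1** *Let $\Phi$ be a prenex quantified Boolean formula whose $l\ge1$ free variables are the binary digits of an index $i$. A program that computes $\sum_{i<2^l}\Phi(i)2^i$ can be constructed in polynomial time.*

**Proof:** Let $L\ge2$ be a power of two. For a Boolean function $F$ on $\{0,\dots,L-1\}$, call $F[b]=\sum_iF(i)b^i$ its table in base $b$. If $b\ge2$ and $B\ge b^{L+1}$, then $F[b]<b^L\le B-b$, and therefore

$$F[b]=F[B]\bmod(B-b).\tag{4}$$

For $b\ge4$ we also have

$$(F\wedge G)[b]=\Big(F[b^{L+1}]\,G[b^{L(L-1)}]\bmod(b^{L^2}-1)\Big)\bmod b^L.\tag{5}$$

Indeed, the first reduction moves the term $F(i)G(j)$ to position $i+L\,((i-j)\bmod L)$. These positions are distinct, and the resulting sum is less than $b^{L^2}-1$. The positions below $L$ are those with $i=j$.

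The table of the constant 1 is $\prod_r(1+b^{2^r})$, where $r$ runs over the variables. The table of variable $r$ is obtained by replacing its factor with $b^{2^r}$. Negation is subtraction from the table of 1. The quotient and remainder of $F[b]$ by $b^{L/2}$ are the tables of the two restrictions of the most significant variable. Their conjunction eliminates a universal quantifier on that variable.

Write $\Phi$ with $\wedge$, $\neg$ and $\forall$. Make the free variables least significant, and make inner quantified variables more significant than outer ones. Let $v$ be the total number of variables and put $K=2^{3v+1}$. Number the subformulas $1,\dots,J$ in order of evaluation, and compute the table of the $j$-th in base $b_j=4^{K^{J+1-j}}$. Every earlier base is at least $b_j^K$, so (4) supplies all the tables needed at step $j$. A last use of (4) converts to base 2. All exponents have polynomially many bits. ■

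**Theorem 1** PARABOLA *is NEXP-hard under polynomial-time many-one reductions.*

**Proof:** Fix a language in NEXP and a word of length $\lambda$. Pad the word to exponential length and apply the standard logarithmic-space reduction to subset sum [18]. This gives positive integers $c_1,\dots,c_J,c_0$ of total length $2^{\mathrm{poly}(\lambda)}$, whose bits are computable in space $\mathrm{poly}(\lambda)$. The word is in the language exactly when $c(I):=\sum_{i\in I}c_i$ equals $c_0$ for some $I\subseteq\{1,\dots,J\}$.

From the length bound, choose a power of two $P>\sum_{i\ge1}c_i$ and an integer $e$ with $2^e>JP$. Let $m_i$ be the $e$-th power of the $i$-th prime, and put

$$M=\prod_{i=1}^Jm_i,\qquad a_i=\Big\lceil\frac{c_im_i}{P}\Big\rceil,\qquad G=\sum_{i=1}^J\frac{a_iM}{m_i}.$$

For every $I$,

$$\frac{c(I)}P\le\sum_{i\in I}\frac{a_i}{m_i}<\frac{c(I)+1}P\le1 .$$

The solutions of $X^2\equiv X\pmod M$ correspond to the subsets $I$, with $X\equiv1\pmod{m_i}$ for $i\in I$ and $X\equiv0\pmod{m_i}$ otherwise. For such an $X$ we have $XG\bmod M=\sum_{i\in I}a_iM/m_i$. So the word is in the language exactly when the system

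$$X^2-X=MY,\quad XG=MY'+Z,\quad X<M,\quad Z<M,\quad c_0M\le PZ<(c_0+1)M\tag{6}$$

has a solution in nonnegative integers $X,Y,Y',Z$.

Iterated sums, iterated products and quotients are computable in logarithmic space [12]. The bits of $M$, $G$ and $c_0$ are therefore computable in space $\mathrm{poly}(\lambda)$. They are described by quantified Boolean formulas that can be written down in polynomial time [18]. By Lemma 1, programs of polynomial size compute $M$, $G$ and $c_0$.

Introduce an unknown for each value in these programs. Each step is an equation of degree at most two, with a linear inequality in the case of a division. Together with (6) we obtain a system of degree two and polynomial size, with sparse integer coefficients. Its unknowns $X_1,\dots,X_r$ may be restricted to $0\le X_i\le2^{e'}$, where $e'$ has polynomially many bits.

It remains to replace all the products by one square. For $i\le j$, replace $X_iX_j$ by a new unknown $Y_{ij}\in[0,2^{2e'}]$. With $B=2^{2e'+2}$, add the linear equations

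$$t_1=\sum_iX_iB^{2^i},\qquad t_2=\sum_iY_{ii}B^{2^{i+1}}+\sum_{i<j}2Y_{ij}B^{2^i+2^j}.$$

The exponents $2^i+2^j$, $i\le j$, are distinct, and every digit is below $B$. Hence $t_2=t_1^2$ holds exactly when $Y_{ij}=X_iX_j$ for all $i\le j$. Finally, take $U$ larger than the greatest possible sum of all the unknowns. ■

## 3 Hard mixed 0-1 conic programs

The nonconvex constraint in PARABOLA will be supplied by the cut itself.

**Example 1 (contd):** Suppose that $\ell$, $\psi$ and $\tau$ are affine functions of a parameter $t$. Requiring $\ell\le1-\psi+\tau y$ for all $t$ in a convex set is a convex constraint on the variables. At a fixed point, however, the violation $\psi\ell-\tau y$ of (3) is quadratic in $t$. We will arrange that, for the relevant integer $t$, it is positive exactly when $t_2\le t_1^2$. The reverse inequality is convex and can be imposed on the parameter set. ■

### 3.1 A set whose split closure is hard to test

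Fix an instance of PARABOLA and put

$$\Sigma=\Big\{s\ge0:\sum_is_i\le U\Big\},\qquad T=\{s:\ s_2\ge s_1^2,\ q_j(s)\ge0\text{ for all }j\}\subseteq\Sigma .$$

Choose a power of two $\Gamma\ge\max\{100,\,m+4,\,U^2\}$ that bounds the absolute values of the coefficients of the $q_j$ and of their values on $\Sigma$. Set

$$\rho=\Gamma^{-4},\qquad\kappa=\Gamma^{-6},\qquad\eta=\kappa/2,\qquad\psi(s)=\kappa(s_1+2)-\kappa^2\big(s_2+2s_1-\tfrac12\big).$$

Then $0<\psi\le\rho$ on $\Sigma$, and

$$\psi(t)(1+\kappa t_1)-\kappa(t_1+2)=\kappa^2\Big(t_1^2-t_2+\tfrac12-\kappa t_1\big(t_2+2t_1-\tfrac12\big)\Big).$$

On $\Sigma$ the last term in the bracket is at most $3\kappa U^2<1/2$ in absolute value. So for $t\in\Sigma\cap\mathbf Z^k$,

$$\psi(t)>\frac{\kappa(t_1+2)}{1+\kappa t_1}\quad\Longleftrightarrow\quad t_2\le t_1^2.\tag{7}$$

Let $\Omega$ be the cone of nonnegative vectors $\omega=(\lambda_1,\dots,\lambda_m,\alpha,\beta,\gamma)$ with $\beta^2\le\alpha\gamma$. For $\omega\in\Omega$ the affine function

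$$q_\omega(s)=\sum_j\lambda_jq_j(s)+\alpha s_2-2\beta s_1+\gamma$$

is nonnegative on $T$.

The binary variables are $z_1,z_2,z_3,g,a,u_1,\dots,u_k$. The continuous variables are $y$ and $\omega$. We abbreviate

$$\sigma=z_1+z_2+z_3-1,\qquad w_i=u_i-a,\qquad\ell_s=\sigma+s^Tw .$$

Let $\mathcal F$ be the set of points with all coordinates in $[0,1]$ and $\omega\in\Omega$ that satisfy

$$\ell_s+q_\omega(s)\le1-\psi(s)+(s_1+2)y\qquad\text{for all }s\in\Sigma,\tag{8}$$

$$\max\big\{|\sigma-\tfrac12|,\ \|w-ye_1\|_\infty,\ y-\eta\big\}\le4\min\{g,1-g\}.\tag{9}$$

Constraint (8) is affine in $s$, so it amounts to one linear inequality for each of the $k+1$ vertices of $\Sigma$. Constraint (9) amounts to $O(k)$ linear inequalities, and it is redundant when $g=1/2$. All the coefficients are sparse numbers that are computable in polynomial time.

**Lemma 2** *If $t$ solves the instance, then the hulls in $\mathcal F$ of the splits "$g\le0$ or $g\ge1$" and "$\ell_t\le0$ or $\ell_t\ge1$" are disjoint.*

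**Proof:** By (9), every point of the first hull has $\sigma=1/2$, $w=ye_1$ and $y\le\eta$. Since $t\in T$, constraint (8) and Example 1 give $\psi(t)\ell_t\le(t_1+2)y$ on the second hull. A common point would satisfy

$$\psi(t)\le\frac{(t_1+2)y}{1/2+t_1y}\le\frac{(t_1+2)\eta}{1/2+t_1\eta}=\frac{\kappa(t_1+2)}{1+\kappa t_1},$$

contrary to (7). ■

For the converse we describe points in the coordinates $(z,g,a,w,y,\omega)$. Let $\hat\omega=\rho\,(1,\dots,1,2\Gamma,\Gamma,2\Gamma)$. On $\Sigma$ we have $|q_{\hat\omega}|\le2\Gamma\rho\,(m+4)\Gamma\le1/50$. This gives a simple test for membership.

> (∗) Suppose that $z\in[0,1]^3$, $g\in[0,1]$, $a,y\ge0$, $a+y\le1$, $w=ye_1$ and $\omega=\hat\omega$. The point is in $\mathcal F$ if $g=1/2$ and $\sigma\le3/4+2y$. It is also in $\mathcal F$ if $\sigma=1/2$ and $y\le\eta$.

Among these points, consider those with $z_1=z_2=z_3=g=1/2$. Let $x^0$ be the one with $(a,y)=(1/2,0)$ and $x^1$ the one with $(a,y)=(0,1)$. Put

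$$\hat x=(1-\eta)x^0+\eta x^1.$$

The point $\hat x$ has $(a,y)=((1-\eta)/2,\eta)$, and it satisfies every constraint of $\mathcal F$ strictly.

**Lemma 3** *If the instance has no solution, then $\hat x\in S(\mathcal F)$.*

**Proof:** Fix a split, and write its linear form as $\pi(x)=c_z^Tz+c_gg+c_aa+t^Tw$ with integer coefficients. The same disjunction can be written with $-\pi$, so we may assume that the entries of $c_z$ have a nonnegative sum.

*Case 1: $c_z=(1,1,1)$, $c_g=c_a=0$ and $t\in T$.* Here $\pi=\ell_t+1$. Put $f=\ell_t(\hat x)=(1+\kappa t_1)/2$. Only the strip $0<\ell_t<1$ contains $\hat x$.

Define $x^+$ as follows. Take $g$ and $a$ as in $\hat x$, and set $\omega=0$, $y=\eta/f$ and $z_1=z_2=z_3$. Choose $\sigma$ and $w$ so that (8) is an identity in $s$. Then $|\sigma-1|$ and $\|w\|_\infty$ are at most $3\kappa$, so $x^+\in\mathcal F$. Since $t$ is not a solution, $t_2>t_1^2$, and (7) gives

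$$\ell_t(x^+)=1-\psi(t)+\frac{\kappa(t_1+2)}{1+\kappa t_1}\ge1 .$$

Let $x^-=(\hat x-fx^+)/(1-f)$, so that $\ell_t(x^-)\le0$. This point has $y=0$, $\omega=\hat\omega/(1-f)$, and the same $g$ and $a$ as $\hat x$. Its $z_i$ are within $1/100$ of $1/3$, and its $w_i$ are within $1/100$ of $0$. Its slack in (8) is that of $\hat x$ divided by $1-f$. So $x^-\in\mathcal F$, and $\hat x$ lies in the hull.

*Case 2: all other splits.* We first show that $x^0$ is in the hull. Since $\pi(x^0)\in\frac12\mathbf Z$, it suffices to show that $\pi(x^0)$ is an integer, or to find $d$ with $x^0\pm d\in\mathcal F$ and $|\pi(d)|\ge1/2$. By (∗), the following choices work.

- If $c_g\ne0$, move $g$ by $1/2$.
- If $c_a\ne0$, move $a$ by $1/2$ and keep $w$ fixed.
- If two entries of $c_z$ differ, move the corresponding $z_i$ by $1/2$ in opposite directions.
- If $c_z=(j,j,j)$ with $j\ge2$, move every $z_i$ by $1/12$.

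If $c_z=0$ and $c_g=c_a=0$, then $\pi(x^0)=0$. There remains the case $\pi=\ell_t+1$ with $t\notin T$.

If $q_j(t)<0$ for some $j$, let $\omega_t$ be the $j$-th unit vector. Otherwise $t\in\Sigma$ and $t_2<t_1^2$, and we let $\omega_t=(0,\dots,0,1,t_1,t_1^2)$. In both cases $q_{\omega_t}(t)\le-1$, the coefficients of $q_{\omega_t}$ are at most $\Gamma$ in absolute value, and $\omega_t$ and $2\hat\omega-\rho\omega_t$ lie in $\Omega$.

Let $d$ fix $g,a,y$ and change $\omega$ by $\rho\omega_t-\hat\omega$. Let it change $w$, and the three $z_i$ equally, so that $\ell_s$ increases by

$$\tfrac12-\rho-\rho\,q_{\omega_t}(s)$$

identically in $s$. Taking $s=t$ shows that $\pi(d)\ge1/2$. The left side of (8) equals $1-\rho$ at $x^0+d$ and $\rho+2q_{\hat\omega}(s)$ at $x^0-d$. Both values are at most $1-\psi(s)$. Each $z_i$ moves by less than $1/5$ and each $w_i$ by at most $\rho\Gamma$. Hence $x^0\pm d\in\mathcal F$.

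So $x^0$ is in the hull. If $x^1$ is in the hull too, we are done by convexity. By (∗), $x^1$ is the midpoint of the two points of $\mathcal F$ obtained from it by setting $z=(0,0,0)$ and $z=(1,1,1)$. If $c_g$ is even, then $\pi$ is integral at both of them, and $x^1$ is in the hull.

We may therefore assume that $c_g$ is odd and that both $x^1$ and $\hat x$ lie in the open strip. Since $\pi(x^1)\in\frac12\mathbf Z$, the point $x^1$ is in the middle of the strip. The number $\Delta=\pi(x^1)-\pi(x^0)=t_1-c_a/2$ then satisfies $(1-\eta)|\Delta|<1/2$. Thus $\Delta\in\{0,\pm1/2\}$.

If $\Delta=0$, then $\hat x$ is also in the middle of the strip, and moving $g$ by $\pm1/2$ reaches both sides. If $|\Delta|=1/2$, then $c_a$ is odd, and $\pi(\hat x)$ is at distances $\eta/2$ and $1-\eta/2$ from the two ends of the strip. Let $d$ move $g$ by $1/2$ and $a$ by $(1-\eta)/2$, with signs chosen so that $\pi(d)\ge1-\eta/2$. Then $\hat x\pm d$ reach both sides. All the points used belong to $\mathcal F$ by (∗). ■

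### 3.2 Closing all of the gap or none of it

Sparse coefficients can be removed by repeated squaring, a standard device in conic modeling (compare [19]).

**Lemma 4** *Let $\mathcal C$ be a bounded set in nonnegative variables, defined by linear inequalities with sparse coefficients and one constraint $\beta^2\le\alpha\gamma$. Suppose that some point with positive coordinates satisfies all the constraints strictly. By adding continuous variables, one can construct in polynomial time a bounded, strictly feasible set $\tilde{\mathcal C}$ with these properties.*

*(i) It is defined by linear and three-dimensional second-order cone constraints with integer data of absolute value at most 4.*

*(ii) It projects onto $\mathcal C$ and contains the graph of an affine map defined on $\mathcal C$.*

*Consequently, every family of splits gives the same bound for $\tilde{\mathcal C}$ as for $\mathcal C$.*

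**Proof:** Let $e\in\mathbf Z$, and let $e_1,\dots,e_r$ be the binary digits of $|e|$, most significant first. Put $\chi=2$ if $e\ge0$ and $\chi=1/2$ otherwise. For $u,v\ge0$, consider the system

$$v_0=u,\qquad v_r=v,\qquad v_i\ge0,\quad uv_i\ge\chi^{e_i}v_{i-1}^2\quad(i=1,\dots,r).$$

It is solvable exactly when $v\ge2^eu$. This follows by induction when $u>0$, and it is clear when $u=0$. When $v=2^eu$, there is a solution in which every $v_i$ is a fixed multiple of $u$. When $v>2^eu>0$, there is a strict solution. All the $v_i$ are bounded if $u$ and $v$ are. For nonnegative $X,Y$, the inequality $XY\ge Z^2$ means $\|(2Z,X-Y)\|\le X+Y$. So each constraint has the form required in (i).

Write each linear inequality of $\mathcal C$ with only terms $2^eu$ on its two sides, where $u$ is a variable or the constant 1. Replace each term on the smaller side by a new variable $v\ge2^eu$. Replace each term on the larger side by a new variable $v\ge0$ with $u\ge2^{-e}v$. Expressing these relations as above gives $\tilde{\mathcal C}$. Its boundedness, its strict feasibility and (ii) follow from the properties just listed.

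By (ii), each hull $\tilde{\mathcal C}(\pi,\pi_0)$ projects into $\mathcal C(\pi,\pi_0)$ and contains the graph of the affine map over $\mathcal C(\pi,\pi_0)$. The map does not depend on the split, which proves the last assertion. ■

**Theorem 2** *For every language in NEXP there is a polynomial-time map from words to MCPs with the following properties.*

*(i) The relaxation $\mathcal C$ is bounded and strictly feasible, and it has only linear and three-dimensional second-order cone constraints.*

*(ii) $\mathrm{val}(\mathcal C)=-1$ and $\mathrm{val}(\mathcal C^\circ)=0$.*

*(iii) If the word is in the language, then $\mathrm{val}(S(\mathcal C))=0$, and two splits give this bound. Otherwise $\mathrm{val}(S(\mathcal C))=-1$.*

*(iv) The data are integers of absolute value at most 4.*

*For a language in NP, properties (i)–(iii) can be achieved with nine binary variables, ten continuous variables and one second-order cone constraint.*

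**Proof:** Apply Theorem 1 and construct $\mathcal F$. Add a binary variable $h$ and minimize $-h$ over

$$\mathcal C=\{(h,hx):\ x\in\mathcal F,\ 0\le h\le1\}.$$

This set is described by $0\le h\le1$ and the constraints of $\mathcal F$ with their constant terms multiplied by $h$. The point $\frac12(1,\hat x)$ is strictly feasible, and $(1,\hat x)$ shows that $\mathrm{val}(\mathcal C)=-1$. By (9), a binary value of $g$ forces $\sigma=1/2$ in $\mathcal F$, which is impossible for binary $z$. So $\mathcal C^\circ=\{0\}$.

Suppose that the word is in the language. Use the two splits of Lemma 2, with the constant $-1$ in $\ell_t$ replaced by $-h$. If $(h,hx)$ satisfies one of these disjunctions and $0<h\le1$, then $x$ satisfies the corresponding disjunction in $\mathcal F$. A common point of the two hulls with $h>0$ would therefore rescale to a common point of the two hulls in $\mathcal F$. By Lemma 2, the two splits force $h=0$.

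Suppose that the word is not in the language. On the face $h=1$, every split of $\mathcal C$ restricts to a split of $\mathcal F$. Lemma 3 gives $(1,\hat x)\in S(\mathcal C)$. This proves (i)–(iii). Lemma 4 then gives (iv) while preserving them.

For a language in NP we use the theorem of Manders and Adleman [16]. It states that it is NP-complete to decide whether $c_1X^2+c_2Y=c_3$, with positive integer coefficients, has a solution in nonnegative integers. This is an instance of PARABOLA with $k=3$, the equation $c_1t_2+c_2t_3=c_3$, and $U$ the least power of two above $3c_3$. So $m=6$. All the numbers in the construction now have polynomial length, and Lemma 4 is not needed. There are $k+6=9$ binary variables and $m+4=10$ continuous ones. ■

In the NP case the point $(1,\hat x)$ has polynomial encoding length, and it violates a split cut exactly when the word is in the language. So one three-dimensional cone makes separation NP-hard in fixed dimension, in contrast with the polyhedral result of [4].

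## 4 Size of the splits

Fix an instance of SPLIT BOUND with $p\ge1$ and encoding length $N\ge\max\{n,2\}$, and put $H=\{x:c^Tx\le\zeta\}$. In this section $|\cdot|$ is the Euclidean norm and $x_P=(x_1,\dots,x_p)$. Let $S_R(\mathcal C)$ be the intersection of the hulls with $|\pi|\le R$.

We use two consequences of quantifier elimination over the reals [2, Chapters 13 and 14]. Let $Z\subseteq\mathbf R$ be defined by an existential formula in $v$ variables. Suppose that the formula has $s$ integer polynomials of degree at most $D\ge2$, with coefficients of at most $\tau$ bits.

- **(Q1)** Every nonzero boundary point $\xi$ of $Z$ satisfies $\big|\log_2|\xi|\big|\le\tau D^{O(v)}$.
- **(Q2)** Emptiness of $Z$ can be decided in time $\tau^{O(1)}(sD)^{O(v)}$.

A symmetric matrix is positive semidefinite exactly when the elementary symmetric functions of its eigenvalues are nonnegative. So $\mathcal C$ is described by polynomials of degree at most $N$ with coefficients of $N^{O(1)}$ bits. By (Q1), its diameter is at most $2^{N^{O(n)}}$.

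**Theorem 3** *There is a number $R$, depending only on $N$, $n$ and $p$, with $\log_2R\le N^{O(n^4)}$ and the following property. If $S_R(\mathcal C)$ meets $H$, then $S(\mathcal C)$ meets $H$.*

The proof occupies Sections 4.1 and 4.2. We place a point of $S_R(\mathcal C)\cap H$ near a rational subspace on which finitely many conditions control every split. Then (Q1) turns an approximate solution of these conditions into an exact one. The passage to a rational subspace by Diophantine approximation follows the approach of [10] and [13].

Let $E=N^{c_0n^2}$, where $c_0$ is a sufficiently large absolute integer constant, and put

$$\epsilon_i=2^{-E^{i+1}}\quad(i\ge0),\qquad R=1/\epsilon_{(p+1)(p+4)}.$$

Thus $\epsilon_{i+1}=\epsilon_i^E$, and $1/\epsilon_0$ exceeds both $(10p)^{10}$ and the diameter of $\mathcal C$. Fix $x\in S_R(\mathcal C)\cap H$.

### 4.1 A rational subspace

The set $M=\{d_P:x\pm d\in\mathcal C\}$ is compact, convex and symmetric. By John's theorem there is a possibly degenerate ellipsoid $\mathcal E$, centered at 0, with $\mathcal E\subseteq M\subseteq\sqrt p\,\mathcal E$. Consider the $p+1$ disjoint intervals $(\epsilon_{i+p+4},\epsilon_i)$ with $i=0,\,p+4,\dots,\,p(p+4)$. One of them contains none of the $p$ semi-axis lengths of $\mathcal E$. For this $i$ put

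$$r=\epsilon_i,\qquad\theta=\epsilon_{i+p+3},\qquad\delta=\epsilon_{i+p+4}=\theta^E .$$

Let $W$ be the span of the semi-axes of length at least $r$. Then $M$ contains the ball of radius $r$ in $W$, and every point of $M$ is within $\sqrt p\,\delta$ of $W$. Writing $\Pi$ for orthogonal projection, define a norm on $\mathbf R^p$ by

$$\|v\|_*=|\Pi_Wv|+\theta|v| .$$

Suppose that $t\in\mathbf Z^p$, $|t|\le1/\theta$ and $\mu:=\mathrm{dist}(t^Tx,\mathbf Z)\ge\delta/\theta$. Since $1/\theta\le R$, there is a vector $d$ as in (2) for the split $(t,\lfloor t^Tx\rfloor)$. It is a difference of two points of $\mathcal C$, so $|d_P|\le\sqrt p$. Also $\mu d_P\in M$, so $d_P$ is within $\sqrt p\,\theta$ of $W$. Hence

$$|v^Td|\le\sqrt p\,\|v\|_*\qquad\text{for all }v\in\mathbf R^p.\tag{10}$$

For $j=1,\dots,p+2$, consider the span of the integer vectors $t$ with $\|t\|_*\le\epsilon_{i+j}$. These $p+2$ subspaces of $\mathbf R^p$ are nested, so two consecutive ones coincide. Call this subspace $V$, and call the two thresholds $\nu$ and $\epsilon$. Then

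$$\nu\le r,\qquad\epsilon=\nu^E,\qquad\theta\le\epsilon^E .$$

The space $V$ is spanned by integer vectors with $\|t\|_*\le\epsilon$, and it contains every integer vector with $\|t\|_*\le\nu$. Put $\Lambda=V\cap\mathbf Z^p$ and $Q=2\nu^{-2p}$.

**Lemma 5**

*(i) For every $v\in V$ there is $t\in\Lambda$ with $\|t-v\|_*\le p^2\epsilon$.*

*(ii) For some $\xi\in\mathbf Z^p$, the affine space $L=\{y\in\mathbf R^n:y_P-\xi\in V^\perp\}$ contains a point $\bar x$ with $|x-\bar x|\le\theta^2$.*

*(iii) $V$ is spanned by integer vectors with $|t|\le Q$.*

*(iv) Every $v\in V^\perp$ is within $\epsilon|v|$ of $W$.*

**Proof:** The lattice $\Lambda$ has $\dim V$ linearly independent vectors with $\|t\|_*\le\epsilon$. It therefore has a basis $t_1,\dots,t_l$ with $\|t_j\|_*\le p\epsilon$ [6, Chapter V]. Rounding the coordinates of $v$ in this basis proves (i).

Each basis vector has $|t_j|\le1/\theta$. If $\mathrm{dist}(t_j^Tx,\mathbf Z)\ge\delta/\theta$, then (10) would give $1=t_j^Td\le p^{3/2}\epsilon$, which is false. So $t_j^Tx$ is within $\delta/\theta$ of an integer. A basis of $\Lambda$ extends to a basis of $\mathbf Z^p$, so these integers have the form $t_j^T\xi$ for some $\xi\in\mathbf Z^p$. The integer matrix with rows $t_j^T$ has singular values at most $\sqrt p/\theta$, and their product is at least 1. Consequently

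$$\mathrm{dist}(x,L)\le\sqrt p\,(\delta/\theta)\,(\sqrt p/\theta)^p\le\theta^2,$$

which proves (ii).

By Dirichlet's theorem, for every $u\in\mathbf R^p$ there are an integer $q$ with $1\le q\le\nu^{-2p}$ and a vector $t\in\mathbf Z^p$ with $\|t-qu\|_\infty\le\nu^2$. In particular,

$$|t-qu|\le\tfrac12,\qquad\|t-qu\|_*\le\nu/2.\tag{11}$$

Suppose that (iii) fails. Apply (11) to a unit vector $u\in V$ that is orthogonal to all the vectors of $\Lambda$ of length at most $Q$. By (i), some $t'\in\Lambda$ satisfies $\|t-t'\|_*\le\nu/2+p^2\epsilon\le\nu$. Hence $t-t'\in V$, and so $t\in\Lambda$. But $|t|\le Q$ and $t^Tu\ge1/2$, a contradiction.

For (iv), let $u\in W^\perp$ be a unit vector and apply (11) to $u/\epsilon$. Then $\|t\|_*\le\theta\nu^{-2p}/\epsilon+\nu/2\le\nu$, so $t\in V$. It follows that $\mathrm{dist}(u,V)\le\epsilon$. Thus $|u^Tv|\le\epsilon|v|$ for every $v\in V^\perp$, as required. ■

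### 4.2 From an approximate point to an exact one

Put $\mathcal D=\mathcal C\cap L$ and $v_j=\Pi_{V^\perp}e_j$ for $j=1,\dots,p$. Call a split *short* if $|\pi|\le2pQ$ and $|\pi_0|\le3p^2Q$. Consider the following finitely many conditions on a point $y\in H$.

- **(A$_j$)** There is $d$ with $d_P=rv_j$ and $y\pm d\in\mathcal D$.
- **(B$_{\pi,\pi_0}$)** $y\in\mathcal D(\pi,\pi_0)$, where $(\pi,\pi_0)$ is short.

**Lemma 6** *A point that satisfies all these conditions lies in $S(\mathcal C)$.*

**Proof:** Let $(\pi,\pi_0)$ be any split. If $|\pi^Tv_j|\ge1/r$ for some $j$, then $|\pi^Td|\ge1$ in (A$_j$), and $y$ lies in the hull.

Otherwise $|\Pi_{V^\perp}\pi|\le\sqrt p/r\le pQ$. By Lemma 5(iii), there is $t\in\Lambda$ with $|\pi-t|\le2pQ$. On $L$ the form $t^Ty$ equals the integer $t^T\xi$. So on $L$ the given split agrees with $(\pi-t,\pi_0-t^T\xi)$. Either this split is short, or its strip misses the unit cube. In both cases $y\in\mathcal D(\pi,\pi_0)\subseteq\mathcal C(\pi,\pi_0)$. ■

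Next we relax the conditions. For $\gamma\ge0$, let $\mathcal D_\gamma$ be the set of points that are within distance $\gamma$ of $\mathcal C$ and within distance $\gamma$ of $L$.

- **(A$_j^\gamma$)** There is $d$ with $|d_P-rv_j|\le\gamma$ and $y\pm d\in\mathcal D_\gamma$.
- **(B$^\gamma_{\pi,\pi_0}$)** $y=(1-\lambda)y^-+\lambda y^+$ for some $y^\pm\in\mathcal D_\gamma$ and $\lambda\in[0,1]$ such that
$$(1-\lambda)(\pi^Ty^--\pi_0)\le\gamma,\qquad\lambda(\pi_0+1-\pi^Ty^+)\le\gamma .$$

For $\gamma=0$ these are the original conditions.

**Lemma 7** *The point $x$ satisfies all the relaxed conditions with $\gamma=\epsilon^{1/4}$.*

**Proof:** Since $r\Pi_Wv_j\in M$, there is $d$ with $d_P=r\Pi_Wv_j$ and $x\pm d\in\mathcal C$. Parts (ii) and (iv) of Lemma 5 now give (A$_j^\gamma$).

Fix a short split and put $f=\pi^T\bar x-\pi_0$. We have $|\pi^Tx-\pi^T\bar x|\le\theta$. If $f\le\sqrt\epsilon$, take $y^\pm=x$ and $\lambda=0$. If $f\ge1-\sqrt\epsilon$, take $y^\pm=x$ and $\lambda=1$.

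In the remaining case, let $\mathcal G$ be the compact convex set of vectors $d$ for which both $x-fd$ and $x+(1-f)d$ are within $\gamma$ of $\mathcal C$. We claim that

$$\max_{d\in\mathcal G}\,(\pi+v)^Td\ge1-\gamma/2\qquad\text{for every }v\in V.\tag{12}$$

If $|\pi+v|\ge1/\epsilon$, take $d$ of length $\epsilon$ in the direction of $\pi+v$. Otherwise choose $t$ as in Lemma 5(i), and put $\pi'=\pi+t$. Then

$$|\pi'|\le1/\epsilon+p^2\epsilon/\theta\le1/\theta .$$

Since $t^T\bar x$ is an integer, the fractional part $f'$ of $\pi'^Tx$ is within $\theta$ of $f$. In particular, $\min\{f',1-f'\}\ge\delta/\theta$. Let $d$ be the vector given by (2) for $\pi'$. As $|f-f'|\,|d|\le\theta/\epsilon_0\le\gamma$, we have $d\in\mathcal G$. By (10),

$$(\pi+v)^Td=1-(t-v)^Td\ge1-p^{5/2}\epsilon\ge1-\gamma/2 .$$

This proves (12).

Because $\mathcal G$ is compact and convex, the minimax theorem gives a single $d\in\mathcal G$ with $(\pi+v)^Td\ge1-\gamma/2$ for all $v\in V$. This forces $d_P\in V^\perp$ and $\pi^Td\ge1-\gamma/2$. The points $y^-=x-fd$ and $y^+=x+(1-f)d$ are then within $\theta^2$ of $L$. With $\lambda=f$ they satisfy (B$^\gamma_{\pi,\pi_0}$). ■

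**Proof of Theorem 3:** Each of the conditions (A) and (B) defines a convex subset of $H$. By Lemma 6 and Helly's theorem, it is enough to show that any $n+1$ of them can be satisfied together.

Choose $n+1$ conditions. Let $Z$ be the set of $\gamma\in[0,1]$ for which their relaxations have a common solution in $H$. All the variables involved are bounded, so $Z$ is closed. By Lemma 7 it has the form $[\gamma^*,1]$ with $\gamma^*\le\epsilon^{1/4}=\nu^{E/4}$.

By Lemma 5, the space $L$ is given by equations $t^Ty=t^T\bar x$ with integer data of absolute value at most $2pQ$. Hence $L$, the vectors $v_j$, the number $r$ and the short splits have encoding length at most $N^{O(1)}\log_2(1/\nu)$. So $Z$ is defined by an existential formula in $O(n^2)$ variables, of degree at most $N$, with coefficients of that length. By (Q1),

$$\gamma^*=0\qquad\text{or}\qquad\gamma^*\ge\nu^{N^{O(n^2)}},$$

where the implied constant does not depend on $c_0$. For large $c_0$ the second alternative contradicts $\gamma^*\le\nu^{E/4}$. Thus $\gamma^*=0$. ■

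### 4.3 The classification

**Theorem 4** SPLIT BOUND *is NEXP-complete. For every fixed $n$ it is in NP, and for every fixed $n\ge19$ it is NP-complete.*

**Proof:** Hardness follows from Theorem 2 with $\zeta=-1/2$. For $n>19$, add unused bounded continuous variables.

Since $S(\mathcal C)$ is compact, $\mathrm{val}(S(\mathcal C))>\zeta$ holds exactly when $S(\mathcal C)\cap H=\emptyset$. By Theorem 3 and Helly's theorem, this holds exactly when there are $n+1$ splits with $|\pi|\le R$ and $|\pi_0|\le pR+1$ whose hulls have no common point in $H$.

Guess these splits. The existence of a common point is an existential sentence in $O(n^2)$ variables, and (Q2) decides it in time $N^{O(n^4)}$. This is at most $2^{\mathrm{poly}(N)}$, and it is polynomial in $N$ when $n$ is fixed. ■

**Corollary 1** *There is a constant $c>0$ such that no algorithm with running time $O(2^{N^c})$ distinguishes the two cases of Theorem 2(iii) on all instances satisfying (i), (ii) and (iv). Nor can the case $\mathrm{val}(S(\mathcal C))=0$ always be recognized by certificates of polynomial size that are checkable in polynomial time.*

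**Proof:** The time hierarchy theorems [18] provide a language in EXP that cannot be decided in time $O(2^\lambda)$ on words of length $\lambda$. They also provide a language in NEXP that is not in NP. Apply Theorem 2 to these two languages. ■

## 5 Conclusion

Split cuts extend from linear to conic programs without change, but the cost of evaluating them does not. For bounded MCPs the bound from one round can be compared exactly with any rational number, and this comparison is NEXP-complete. The difficulty belongs to the closure and not to the program, since the hard instances are solved by branching on $h,g,z_1,z_2,z_3$.

The lower bound concerns exact computation over all splits. It uses continuous variables, and it uses doubly exponentially small quantities that are generated by the conic constraints. It does not apply to splits with small coefficients, and it does not prevent one from cutting off a fractional extreme point by a lift-and-project cut as in [7]. Our arguments do not settle the corresponding questions for the Chvátal-Gomory closure or for pure 0-1 programs, and the upper bound does not cover unbounded relaxations.
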